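# A Short Proof That the Expected Loss of Dynamic Affine Maximizers Is Differentiable Almost Everywhere

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based design of affine maximizer mechanisms relies on the expected loss having derivatives, although the chosen policy jumps as the weights and boosts vary. Curry et al. (2024) state that these derivatives exist almost everywhere whenever the rewards have a finite first moment. Their argument estimates volumes between hyperplanes in reward space. We give a short proof that works in parameter space and uses a single geometric fact: for fixed rewards, the parameters that select a given policy form a convex set. One argument covers weights and boosts, bounded and unbounded rewards, and every term of the loss. It requires no density.

## 1 Introduction

A dynamic affine maximizer controls a Markov decision process (MDP) on behalf of agents who report their rewards. It selects the policy that maximizes a weighted sum of the reports plus a boost, and it charges payments that make truthful reporting optimal. The designer tunes the weights and boosts to minimize an expected loss, such as negative revenue or makespan.

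For a fixed reward profile, the loss is generally discontinuous in these parameters. The main theorem of Curry et al. (2024, Theorem 4.1) says that its expectation is nevertheless differentiable almost everywhere. This result motivates their gradient-based algorithms.

Their proof aims at local Lipschitz continuity. It treats affine social welfare through a chain of optimality inequalities. For the other terms, it encloses the reward profiles at which the policy changes in slabs, and multiplies the volume of each slab by a bound on the density. This estimate is written out for a change in one boost and a continuous density with compact support. The weights and the unbounded case are described as similar.

### Our Contributions

We prove the full theorem in three short steps.

1. As the parameters move along a line, an abandoned policy never returns. The expected cost of switching is therefore controlled by a monotone function of one variable.
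2. If the policy agrees at the two ends of each coordinate segment centered at a point, it is constant on the convex hull of those segments. So the one-dimensional bounds control all directions at once.
3. At almost every point, the expectation is then squeezed between two differentiable functions that touch there.

Besides Fubini–Tonelli, we use Rademacher's theorem, as the original proof does, and Lebesgue's theorem on monotone functions. There are no volume estimates, no bounds on a density, and no separate arguments for weights, boosts or affine social welfare. We also show that the hypotheses of the theorem do not imply local Lipschitz continuity, so a proof at full strength cannot rest on that property.

## 2 Related Work

### Affine Maximizers in Parameter Space

The model and the theorem are due to Curry et al. (2024), and we know of no other proof. Balcan, Sandholm, and Vitercik (2018) show that, for fixed valuations, finitely many hyperplanes in parameter space determine the allocation of a static affine maximizer. They use this to bound sample complexity. We adopt their viewpoint and keep only the convexity of the cells.

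Work on *dispersion* bounds how many random discontinuities meet a small ball, under bounded-density assumptions (Balcan, Dick, and Vitercik 2018). Reductions to axis-parallel segments also appear in that literature (e.g., Balcan, Nguyen, and Sharma 2024). We need such a bound only around almost every point, with a constant that may depend on the point. This is why we can drop the density assumptions.

### Differentiability Almost Everywhere

Stepanoff (1923) proved that a function is differentiable at almost every point where its difference quotients stay bounded. Our third step is the envelope proof of that theorem due to Malý (1999), which takes a few lines for bounded functions. We include it in full.

Deriving differentiability in several variables from monotonicity is also classical; see Chabrillac and Crouzeix (1987) and Borwein, Burke, and Lewis (2004). Our use of the $\ell_1$ ball is borrowed from the standard proof that a convex function with partial derivatives is differentiable. What we add is the application of these tools to the expected cost of switching policies.

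## 3 Preliminaries

### Formal Model of Problem Setting

Fix an MDP with finite state set $S$, finite action set $A$, an initial distribution, and time steps $0,\dots,T$. Each of $n$ agents has a reward function $r_i\in\mathbb R^{S\times A}$, and the profile $\boldsymbol r=(r_1,\dots,r_n)$ is random. Let $\Pi$ be the finite set of deterministic Markov policies, which contains an optimal policy for every reward function. The occupancy measure of a policy $\pi$ is

$$\nu_\pi(s,a)=\sum_{t=0}^T\mathbb P_\pi(s_t=s,\ a_t=a).$$

Everything below also applies to discounted MDPs, with stationary policies and discounted occupancy measures.

### Background on Affine Maximizers

Collect the weights $w\in\mathbb R^n$ and boosts $b\in\mathbb R^{S\times A}$ in a vector $\theta=(w,b)\in\mathbb R^m$, where $m=n+|S||A|$. Mechanisms use positive weights, but the following definition makes sense for all $\theta$.

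**Definition 3.1 (Affine maximizers).** Put

$$v_\pi(\boldsymbol r)=\big(\langle\nu_\pi,r_1\rangle,\dots,\langle\nu_\pi,r_n\rangle,\ \nu_\pi\big)\in\mathbb R^m .$$

The affine social welfare of $\pi$ is $\langle\theta,v_\pi(\boldsymbol r)\rangle$. We write $\mathsf{asw}(\theta,\boldsymbol r)$ for its maximum over $\Pi$, and $\pi^*(\theta,\boldsymbol r)$ for the first maximizer in a fixed ordering $\prec$ of $\Pi$.

**Remark.** Curry et al. assume a density and treat the optimal policy as almost surely unique, so fixing an ordering loses nothing. Indeed, when $w\ne0$, two policies with different occupancy measures tie only on a hyperplane of reward profiles. Under a density, every optimal selection thus has almost surely the same occupancy measure as ours. Appendix A also covers other tie-breaking rules when there is no density.

### Background from Analysis

We use two textbook results (see, e.g., Federer 1969).

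- **Lebesgue's theorem.** A nondecreasing function $\mathbb R\to\mathbb R$ has a finite derivative almost everywhere.
- **Rademacher's theorem.** A Lipschitz function $\mathbb R^m\to\mathbb R$ is differentiable almost everywhere.

Throughout, "differentiable" means totally differentiable, jointly in all $m$ variables.

## 4 Existence of Derivatives

The following is Theorem 4.1 of Curry et al. (2024), without the requirement that the rewards be independent or have a density. Compact support is a special case of the moment assumption.

**Theorem 4.1.** *Suppose that $\mathbb E\|\boldsymbol r\|_\infty<\infty$ and that*

$$\mathcal L(\theta,\boldsymbol r)=\mathsf{asw}(\theta,\boldsymbol r)+\sum_{k=1}^K a_k\,g_k\big(\pi^*(\theta,\boldsymbol r),\boldsymbol r\big),$$

*where the $a_k$ are real constants and the $g_k$ are measurable with $|g_k(\pi,\boldsymbol r)|\le C(1+\|\boldsymbol r\|_\infty)$. Then $\theta\mapsto\mathbb E[\mathcal L(\theta,\boldsymbol r)]$ is differentiable almost everywhere.*

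*Proof Idea.* Since $\mathsf{asw}=\langle\theta,v_{\pi^*}\rangle$, it suffices to treat expectations of the form $\mathbb E[h(\pi^*(\theta,\boldsymbol r),\boldsymbol r)]$. These change only through policy switches. Convexity permits at most $|\Pi|-1$ switches on any line, whatever the rewards. By Lebesgue's theorem, the expected cost of switching across a coordinate segment of length $\varepsilon$ is then $O(\varepsilon)$ around almost every point. Convexity extends this bound from segments to a ball, and a squeeze between Lipschitz functions gives the derivative. Appendix A contains the complete proof.

The theorem applies to the two objectives studied by Curry et al. Makespan is a function of the policy and the rewards with at most linear growth, so it is a term of type $g_k$. Revenue takes one more line.

**Corollary 4.2.** *If $\mathbb E\|\boldsymbol r\|_\infty<\infty$, then expected revenue is differentiable at almost every $(w,b)$ with positive weights.*

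*Proof.* Let $\boldsymbol r^{-i}$ be $\boldsymbol r$ with $r_i$ replaced by zero. The payment of agent $i$ is

$$\langle\nu_{\pi^*(\theta,\boldsymbol r)},r_i\rangle+\frac{\mathsf{asw}(\theta,\boldsymbol r^{-i})-\mathsf{asw}(\theta,\boldsymbol r)}{w_i}.$$

Theorem 4.1 applies to both $\boldsymbol r$ and $\boldsymbol r^{-i}$, since it needs no density. Hence the expectations of the inner product and of both $\mathsf{asw}$ terms are differentiable almost everywhere. The factor $1/w_i$ is smooth. ∎

The conclusion of the theorem cannot be strengthened to local Lipschitz continuity or to differentiability everywhere.

**Proposition 4.3.** *There is an instance of Theorem 4.1 in which $\boldsymbol r$ has a bounded smooth density and finite moments of all orders, but the expected loss is neither locally Lipschitz nor differentiable everywhere.*

The example is in Appendix B.

## 5 Conclusion

The expected loss of a dynamic affine maximizer is differentiable almost everywhere because there are finitely many policies and each is selected on a convex set of parameters. The reward distribution matters only through integrability. The same proof therefore covers correlated, discrete and lower-dimensional type distributions.

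## References

Balcan, M.-F.; Dick, T.; and Vitercik, E. 2018. Dispersion for Data-Driven Algorithm Design, Online Learning, and Private Optimization. In *FOCS*. arXiv:1711.03091.

Balcan, M.-F.; Nguyen, A. T.; and Sharma, D. 2024. Algorithm Configuration for Structured Pfaffian Settings. arXiv:2409.04367.

Balcan, M.-F.; Sandholm, T.; and Vitercik, E. 2018. A General Theory of Sample Complexity for Multi-Item Profit Maximization. In *EC*. Extended version: arXiv:1705.00243.

Borwein, J. M.; Burke, J. V.; and Lewis, A. S. 2004. Differentiability of Cone-Monotone Functions on Separable Banach Space. *Proc. Amer. Math. Soc.* 132: 1067–1076.

Chabrillac, Y.; and Crouzeix, J.-P. 1987. Continuity and Differentiability Properties of Monotone Real Functions of Several Real Variables. *Math. Programming Study* 30: 1–16.

Curry, M.; Thoma, V.; Chakrabarti, D.; McAleer, S.; Kroer, C.; Sandholm, T.; He, N.; and Seuken, S. 2024. Automated Design of Affine Maximizer Mechanisms in Dynamic Settings. In *AAAI*. arXiv:2402.08129.

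Federer, H. 1969. *Geometric Measure Theory*. Springer.

Malý, J. 1999. A Simple Proof of the Stepanov Theorem on Differentiability Almost Everywhere. *Exposition. Math.* 17: 59–61.

Stepanoff, W. 1923. Über totale Differenzierbarkeit. *Math. Ann.* 90: 318–320.

## A Proof of Theorem 4.1

For fixed $\boldsymbol r$, the *cell* $\{\theta:\pi^*(\theta,\boldsymbol r)=\pi\}$ is defined by the linear inequalities

$$\langle\theta,v_\pi(\boldsymbol r)-v_\rho(\boldsymbol r)\rangle>0\quad(\rho\prec\pi),\qquad \langle\theta,v_\pi(\boldsymbol r)-v_\rho(\boldsymbol r)\rangle\ge0\quad(\rho\succ\pi).$$

So every cell is convex, and $\pi^*$ is jointly Borel measurable. Moreover,

$$\mathbb E[\mathcal L]=\big\langle\theta,\ \mathbb E[v_{\pi^*}(\boldsymbol r)]\big\rangle+\sum_k a_k\,\mathbb E[g_k(\pi^*,\boldsymbol r)].$$

Each $g_k(\pi,\cdot)$ and each coordinate of $v_\pi$ is integrable, because $\mathbb E\|\boldsymbol r\|_\infty<\infty$. It therefore suffices to prove that

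$$G(\theta)=\mathbb E\big[h(\pi^*(\theta,\boldsymbol r),\boldsymbol r)\big]$$

is differentiable almost everywhere whenever $h(\pi,\cdot)$ is integrable for every $\pi\in\Pi$.

Let $B(\boldsymbol r)=2\max_\pi|h(\pi,\boldsymbol r)|$ and $\beta=\mathbb E[B]<\infty$. For $x,y\in\mathbb R^m$, define the expected cost of switching

$$D(x,y)=\mathbb E\big[B(\boldsymbol r)\,\mathbf 1\{\pi^*(x,\boldsymbol r)\ne\pi^*(y,\boldsymbol r)\}\big].$$

Then $|G|\le\beta$ and $|G(x)-G(y)|\le D(x,y)\le\beta$. By Tonelli's theorem, $D$ is Borel.

### A.1 Switching Along a Line

Fix a coordinate vector $e_j$. We claim that the Borel function

$$M_j(x)=\sup_{q=1,2,\dots}\ q\,D\big(x-e_j/q,\ x+e_j/q\big)$$

is finite almost everywhere.

Consider a line $x(t)=x_0+te_j$. For each $\boldsymbol r$, every cell meets the line in an interval. Along any sequence $t_0\le\dots\le t_p$, the policy therefore changes at most $|\Pi|-1$ times. Hence

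$$V(t):=\sup_{p\ge1,\ \ t_0\le\dots\le t_p=t}\ \sum_{i=1}^pD\big(x(t_{i-1}),x(t_i)\big)\ \le\ |\Pi|\,\beta .$$

For $s\le t$, appending $t$ to a sequence that ends at $s$ gives

$$0\le D\big(x(s),x(t)\big)\le V(t)-V(s).$$

So $V$ is nondecreasing, and by Lebesgue's theorem it has a finite derivative at almost every $t$. At such a $t$, the sequence $q\,[V(t+1/q)-V(t-1/q)]$ converges, so $M_j(x(t))<\infty$. This holds on every line parallel to $e_j$, and Fubini's theorem proves the claim.

### A.2 From Lines to a Neighborhood

Fix $x$ with $M:=\sum_jM_j(x)<\infty$. By A.1, almost every $x$ qualifies. Given $y$ with $\delta:=\|y-x\|_1\in(0,1]$, put $q=\lfloor1/\delta\rfloor$, so that $\delta\le1/q\le2\delta$.

Suppose that $\boldsymbol r$ satisfies $\pi^*(x-e_j/q,\boldsymbol r)=\pi^*(x+e_j/q,\boldsymbol r)$ for every $j$. Since $x$ is the midpoint of each pair, convexity puts all $2m$ points $x\pm e_j/q$ in the cell of $x$. That cell then contains their convex hull, which is the closed $\ell_1$ ball of radius $1/q$ around $x$. In particular, it contains $y$.

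Thus a switch between $x$ and $y$ forces a switch across one of the $m$ segments, and

$$D(x,y)\le\sum_{j=1}^mD\big(x-e_j/q,\ x+e_j/q\big)\le M/q\le2M\delta .$$

If instead $\|y-x\|_1>1$, then $D(x,y)\le\beta\|y-x\|_1$. So for almost every $x$ there is a positive integer $L$ such that

$$|G(y)-G(x)|\le L\|y-x\|_1\qquad\text{for all }y\in\mathbb R^m. \tag{1}$$

### A.3 The Derivative Exists

Following Malý (1999), define for each positive integer $L$

$$G_L^-(z)=\inf_y\big(G(y)+L\|y-z\|_1\big),\qquad G_L^+(z)=\sup_y\big(G(y)-L\|y-z\|_1\big).$$

These functions are finite because $G$ is bounded. They are $L$-Lipschitz for $\|\cdot\|_1$, and taking $y=z$ shows that $G_L^-\le G\le G_L^+$. By Rademacher's theorem, all of these countably many functions are differentiable outside one null set.

Take $x$ outside that null set and satisfying (1) for some $L$. Then (1) gives $G_L^-(x)=G(x)=G_L^+(x)$. The nonnegative function $G_L^+-G_L^-$ vanishes at $x$, so the two gradients at $x$ are equal. Since $G$ lies between two functions with the same value and the same derivative at $x$, it is differentiable at $x$. ∎

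**Remark.** Ties may also be broken by any measurable rule that depends on $\boldsymbol r$ and on the set $I\subseteq\Pi$ of maximizers. Run the same proof with $I$ in place of $\pi^*$. There are finitely many possible sets $I$, and each occurs on a convex set of parameters, defined by linear equalities and strict inequalities.

## B Proof of Proposition 4.3

Take one agent, one state, one time step and two actions. Let $Y,Z$ be independent standard normal variables, put $X=e^{-Y^2/2}Z$, and let the rewards of the two actions be $\boldsymbol r=(Y+X,\ Y)$. The pair $(X,Y)$ has density

$$p(x,y)=\frac1{2\pi}\exp\!\big(-x^2e^{y^2}/2\big).$$

So $\boldsymbol r$ has a bounded smooth density. All its moments are finite because $\|\boldsymbol r\|_\infty\le|Y|+|Z|$.

Let $\mathcal L=\mathsf{asw}+g$, where $g=|Y|$ if the second action is chosen and $g=0$ otherwise. For $w>0$, the second action is chosen when $X<(b_2-b_1)/w$, apart from ties of probability zero. Hence

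$$\mathbb E[g]=\int_{-\infty}^{(b_2-b_1)/w}u(x)\,dx,\qquad u(x)=\int_{\mathbb R}|y|\,p(x,y)\,dy .$$

Since $p(0,y)=1/(2\pi)$ for every $y$, Fatou's lemma gives $u(x)\to\infty$ as $x\to0$. At any point with $w>0$ and $b_1=b_2$, the difference quotients of $\mathbb E[g]$ in $b_2$ therefore tend to infinity. Those of $\mathbb E[\mathsf{asw}]$ lie in $[0,1]$. So the expected loss is not differentiable at such a point, and it is not Lipschitz on any neighborhood of it. ∎
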